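\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{A feasible linear-oracle method with $O(n\ln(n/\varepsilon))$ oracle calls for\\ monotone generalized equations with a convex potential term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixed generalized equations with data $f+g+F$ over a compact convex set $C\subset\R^n$ given by a linear optimization oracle. The part $f+F$ may be evaluated outside $C$, whereas $g$ may be evaluated only at convex combinations of points returned by the oracle. Suppose that $f+F$ is monotone, that $g$ is a subgradient of a convex function whose values are also available, and that both are bounded on $C$. We give a method that reaches relative gap $\varepsilon$ in the associated variational inequality with $O(n\ln(n/\varepsilon))$ calls to all oracles together. At high accuracy this is optimal, even if $C$ is known, and it saves a factor of at least $n$ over the usual nesting of cutting-plane methods. For Lipschitz $f$ and $g$ and maximal monotone $F$, the same bound holds for the residual of a solvable constrained generalized equation. We also show that, if $g$ is only smooth, regular and cocoercive with respect to its zero, then $n^2/128$ linear optimizations may be necessary. Only oracle calls are counted.
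\end{abstract}

\noindent{\bf Keywords:} Constrained generalized equations, conditional gradient method, feasible evaluations, oracle complexity, center of gravity method, monotone operators.

\medskip
\noindent{\bf AMS subject classification:} 65K15, 90C25, 90C60, 47H05.

\section{Introduction}

Robinson's generalized equations place nonlinear systems, complementarity problems and variational inequalities in a common format; see \cite{DR,Rob}. We consider the constrained mixed problem
\begin{equation}\label{eq:GE}
\mbox{find}\quad x\in C\quad\mbox{such that}\quad f(x)+g(x)+F(x)\ni 0,
\end{equation}
where $C\subset\R^n$ is compact and convex, $f$ and $g$ are functions and $F$ is set-valued. Every solution of \eqref{eq:GE} solves the mixed variational inequality
\begin{equation}\label{eq:VI}
f(x)+g(x)+F(x)+N_C(x)\ni 0,
\end{equation}
where $N_C$ is the normal cone mapping. If $f=0$, $F\equiv\{0\}$ and $g$ is a subgradient of a convex function $\varphi$, then \eqref{eq:VI} expresses the minimization of $\varphi$ over $C$.

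Often $C$ is accessible only through a \emph{linear optimization (LO) oracle}, as in the conditional gradient method \cite{FW,Jaggi}. Newton-type methods for this situation were developed by Gon\c{c}alves and Melo \cite{GM} and by de Oliveira, Ferreira and Silva \cite{OFS}. For \eqref{eq:GE}, da Silva Junior, Ferreira and Silva \cite{SFS} compute $y_k$ from
\begin{equation}\label{eq:SFS}
f(x_k)+g(x_k)+\big(B_k+[x_{k-1},x_k;g]\big)(y_k-x_k)+F(y_k)\ni0,
\end{equation}
update the Broyden matrix $B_k$ with $f(y_k)$, and obtain $x_{k+1}\in C$ from an inner conditional gradient loop. This scheme treats its data asymmetrically. It uses $f$ and $F$ at the possibly infeasible points $y_k$, while $g$ enters only through the feasible iterates. Such a distinction is needed whenever one term of a model cannot be evaluated outside $C$. The linear rate in \cite{SFS} is local and refers to outer iterations. The standard bound \cite{Jaggi} on the LO calls of the inner loop grows like $\|y_k-x_k\|^{-2}$, so it gives only a sublinear rate in the total number of calls. We ask how many calls are really needed under this pattern of access. In particular, must the costs of the outer method and of restoring feasibility be multiplied?

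Two kinds of answers are known. Dimension-free methods need a number of calls polynomial in $1/\varepsilon$; see \cite{JN,Lan}. For nonsmooth convex minimization, the optimal $O(\varepsilon^{-2})$ methods of \cite{AN1,TJNO} use subgradients outside $C$, and the question of feasible queries is raised in \cite{AN2}. Cutting-plane methods \cite{Levin,NOR,Newman} need only $O(n\ln(n/\varepsilon))$ steps. To keep their evaluations feasible, however, each query point must be either separated from $C$ or decomposed into LO answers \cite{GLS,LSV}. This takes a second cutting-plane method, and the total is $n^2$ LO calls up to logarithms. Cutting in the dual space avoids the nesting \cite{LSW}, but it relies on optimization oracles for the remaining data or on values outside $C$. Bounds logarithmic in $1/\varepsilon$ for convex minimization with an LO oracle are also the subject of the recent preprint \cite{Log}. We have not made a detailed comparison with its bounds, and we claim no novelty for the logarithm itself. Our concern is the dependence on $n$ of all the counts at once.

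We prove the following results.
\begin{itemize}
\item[(i)] Let $f+F$ be monotone on a known convex set of diameter $D$ containing $C$. Let $g$ be a subgradient of a convex function $\varphi$ on $C$ whose values are available, and let $f+F$ and $g$ be bounded by $M$ on $C$. After $2n$ initial LO calls, our method calls each oracle at most once per iteration and evaluates $\varphi$ and $g$ only in $C$. The gap function $G$ of \eqref{eq:VI} satisfies
\[
G(x_k)\le 32\,n^{2/3}MD\exp\Big(-\frac{k}{243(n+1)}\Big)
\]
(Theorem~\ref{th:main}). No smoothness, strong monotonicity or conditioning of $C$ is assumed. At high accuracy this matches the classical lower bound for minimization over a known cube.
\item[(ii)] Suppose that $f$ is monotone and Lipschitz on $\R^n$, $g$ is the Lipschitz gradient of a convex function on $\R^n$, $F$ is maximal monotone and \eqref{eq:GE} is solvable. Then $O(n\ln(n/\varepsilon))$ calls give a feasible point with relative residual $\varepsilon$ in \eqref{eq:GE} itself (Theorem~\ref{th:GE}).
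\item[(iii)] Without a convex potential the two costs can multiply. There are smooth equations $g(x)=0$, strongly regular at their zero and cocoercive with respect to it, that require $n^2/128$ LO calls when the evaluations are feasible. The same holds for quasiconvex minimization (Theorem~\ref{th:lower}). With infeasible evaluations, $O(n\ln n)$ calls solve these equations.
\end{itemize}
These are results on oracle complexity. Like the center of gravity method, our method computes integrals over explicitly known convex sets, and we make no claim about its arithmetic cost.

The proof uses several classical tools: Gr\"unbaum's inequality \cite{Gru}, the affine minorants of Fitzpatrick \cite{Fitz}, the initialization of Betke and Henk \cite{BH}, and the blow-up of polar volumes that underlies the universal barrier \cite{NN}. The new ingredient is the choice of the trial point in Proposition~\ref{pr:trial}. It lies in the convex hull of the LO answers already received, yet a single evaluation there either improves the iterate or yields a cut at a center that may be far outside this hull.

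Section~\ref{sec:pre} fixes the oracle model and collects two geometric lemmas. Section~\ref{sec:method} presents the method and its convergence analysis. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:con} closes the paper.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $B_\delta[x]$ for a closed ball and $|E|$ for Lebesgue measure. The support function of a compact set $P$ is $\sigma_P(a):=\max_{z\in P}\ip{a}{z}$. A \emph{convex body} is a compact convex set with nonempty interior.

\subsection{Oracles and the gap function}

Given $a\in\R^n$, the LO oracle returns a point $z\in C$ with $\ip{a}{z}=\sigma_C(a)$. We put $T:=f+F$. An evaluation of $T$ at $w$ returns an arbitrary element of $T(w)$. An evaluation of $g$ at $x$ returns $g(x)$, together with $\varphi(x)$ when $g$ has a potential $\varphi$.

\begin{definition}[Feasible Scheme]
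A \emph{feasible scheme} is an algorithm, possibly randomized, that evaluates $g$ only in the convex hull of the LO answers received so far and returns a point of that hull. The vectors submitted to the LO oracle are unrestricted.
\end{definition}

This hull is itself consistent with all the LO answers, so these answers certify the feasibility of no other point.

\begin{definition}[Gap Function]
Let $T$ be monotone and let $g$ be a subgradient of $\varphi$ on $C$. The \emph{gap function} of \eqref{eq:VI} is
\[
G(x):=\sup\big\{\varphi(x)-\varphi(w)+\ip{v}{x-w}:\ w\in C,\ v\in T(w)\big\},\qquad x\in C.
\]
\end{definition}

This is the usual Minty gap of a mixed variational inequality. It is nonnegative and vanishes at the solutions of \eqref{eq:VI}. For $T\equiv\{0\}$ it equals $\varphi(x)-\min_C\varphi$.

\subsection{Two geometric lemmas}

The first lemma is a weighted form of Gr\"unbaum's inequality.

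\begin{lemma}\label{le:gru}
Let $\beta\not\equiv0$ be a nonnegative affine function on a convex body $E\subset\R^N$. If a closed halfspace $H$ contains the barycenter $\int_E p\,\beta(p)\,dp\big/\int_E\beta$, then
\[
\int_{E\cap H}\beta^2\ge\frac1{16}\int_E\beta^2 .
\]
\end{lemma}
\begin{proof}
A closed halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume \cite{Gru}. Applied to $\{(p,s):p\in E,\ 0\le s\le\beta(p)\}$ and $H\times\R$, this gives $\int_{E\cap H}\beta\ge e^{-1}\int_E\beta$. Berwald's inequality \cite{Ber} for nonnegative concave functions, with exponents $1$ and $2$, states that
\[
|E|\int_E\beta^2\le\frac{2(N+1)}{N+2}\Big(\int_E\beta\Big)^2 .
\]
By the Cauchy--Schwarz inequality, $\int_{E\cap H}\beta^2\ge|E|^{-1}(\int_{E\cap H}\beta)^2\ge(2e^2)^{-1}\int_E\beta^2$. Finally, $2e^2<16$.
\end{proof}

The second lemma is the construction of \cite{BH}, extended to sets with empty interior.

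\begin{lemma}\label{le:init}
With $2n$ LO calls one finds the affine hull of $C$, of dimension $n'$ say, together with LO answers $z_i^\pm$ and vectors $e_i$ parallel to it, $i=1,\dots,n'$, with the following properties. Setting $d_i:=z_i^+-z_i^-$, we have $\ip{e_i}{d_i}=1$, $\ip{e_i}{d_j}=0$ for $j<i$, and
\[
C\subset Q_0:=\{w:\ \ip{e_i}{z_i^-}\le\ip{e_i}{w}\le\ip{e_i}{z_i^+},\ i=1,\dots,n'\}.
\]
\end{lemma}
\begin{proof}
We perform $n$ rounds and record one vector in each. In a round, take $e\ne0$ orthogonal to all recorded vectors, and let $z^\pm$ be the LO answers for $\pm e$. If $\ip{e}{z^+-z^-}>0$, rescale $e$ so that this number is $1$ and record $z^+-z^-$. Otherwise $e$ is orthogonal to the affine hull of $C$, and we record $e$. In both cases the new vector is not orthogonal to $e$, so the $n$ recorded vectors are linearly independent. Those of the first kind therefore form a basis of the direction space of the affine hull. Keep these rounds and project their vectors $e$ onto that space.
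\end{proof}

\section{Feasible Center of Gravity Method}\label{sec:method}

In this section we describe the method and analyze it. We work under the following assumptions, with known constants $M,D>0$.
\begin{itemize}
\item[{\bf (A0)}] The set $C$ is nonempty, compact and convex. It is contained in a known compact convex set $X$ of diameter at most $D$.
\item[{\bf (A1)}] The mapping $T=f+F$ is monotone with nonempty values on $X$, and it can be evaluated on $X$. Moreover, $\|v\|\le M$ for all $w\in C$ and $v\in T(w)$.
\item[{\bf (A2)}] The functions $\varphi:C\to\R$ and $g:C\to\R^n$ satisfy
\[
\varphi(w)\ge\varphi(x)+\ip{g(x)}{w-x},\qquad \|g(x)\|\le M,\qquad\forall\,x,w\in C.
\]
\end{itemize}

We first apply Lemma~\ref{le:init}. If $n'=0$, there is nothing to solve. Otherwise we intersect $X$ with the affine hull of $C$ and project the values of $T$ and $g$ onto its direction space. This preserves the assumptions and $G$. Our bounds increase with the dimension, so we may assume $n'=n$. Set
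\[
x_0:=\frac1{2n}\sum_{i=1}^n(z_i^++z_i^-),\qquad P_0:=\conv\{z_i^\pm\},\qquad Q:=Q_0\cap X .
\]
After translating and rescaling, we may also assume that
\begin{equation}\label{eq:norm}
x_0=0,\qquad\varphi(0)=0,\qquad M=D=1 .
\end{equation}
Then $X\subset B_1[0]$ and $|\varphi|\le1$ on $C$.

The method works with points $p=(w,v,a,\tau)\in\R^{3n+1}$. Here $w$ stands for a test point in the definition of $G$, $v$ for an element of $T(w)$, $a$ for a cost vector, and $\tau$ for an upper bound on $\varphi(w)+\ip{v}{w}+\sigma_C(a)$.

\begin{definition}[Localizer]
A \emph{localizer with hull $P$} is a set
\[
K=\big\{(w,v,a,\tau)\in Q\times B_1[0]\times\R^n\times\R:\ \tau\ge c_j(w,v)+\ip{a}{z_j},\ j=1,\dots,J\big\},
\]
where the functions $c_j$ are affine and $P=\conv\{z_1,\dots,z_J\}$. For $\xi=(y,t)\in\R^n\times\R$ we set
\[
\Delta_\xi(p):=t+\ip{v+a}{y}-\tau,\qquad \beta_\xi:=\max\{\Delta_\xi,0\},\qquad \Phi_K(\xi):=\int_K\beta_\xi^2 .
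\]
\end{definition}

The function $\Phi_K:\R^{n+1}\to[0,+\infty]$ is convex, and it is lower semicontinuous by Fatou's lemma. The method decreases $\Phi_K(x,\varphi(x))$ either by moving $x$ or by cutting $K$. With each $p=(w,v,a,\tau)$ we associate its \emph{target}
\begin{equation}\label{eq:target}
R(p):=\big(w,\ \tau-\ip{v+a}{w}\big)\in\R^n\times\R,\qquad\mbox{so that}\qquad \Delta_{R(p)}(p)=0 .
\end{equation}

The following inner procedure takes the place of the feasible inexact projection. It is a fully corrective iteration in the style of \cite{Wolfe}, and it calls no oracle.

\begin{algorithm}\label{alg:inner}
{\bf (Trial Point Procedure)}
\begin{description}
\item[Input] A localizer $K$ and a point $\xi_0$ with $0<\Phi_K(\xi_0)<+\infty$. Set $\ell=0$.
\item[Step 1] Compute the barycenter $p_\ell:=\int_K p\,\beta_{\xi_\ell}(p)\,dp\big/\int_K\beta_{\xi_\ell}$.
\item[Step 2] Compute a minimizer $\xi_{\ell+1}$ of $\Phi_K$ over $\conv\{\xi_0,R(p_0),\dots,R(p_\ell)\}$.
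\item[Step 3] If $\Phi_K(\xi_{\ell+1})\le\frac{80}{81}\Phi_K(\xi_0)$, {\bf stop}. Otherwise set $\ell\gets\ell+1$ and go to Step 1.
\item[Output] The set $S=\{p_0,\dots,p_\ell\}$ and a point $\xi^+\in[\xi_0,\xi_{\ell+1}]$ with $\Phi_K(\xi^+)=\frac{80}{81}\Phi_K(\xi_0)$.
\end{description}
\end{algorithm}

We can now state the method.

\begin{algorithm}\label{alg:main}
{\bf (Feasible Center of Gravity Method)}
\begin{description}
\item[Step 0] Set $k=0$ and $K_0:=\{(w,v,a,\tau):\ w\in Q,\ \|v\|\le1,\ \tau\ge\sigma_{P_0}(a)-2\}$.
\item[Step 1] Let $V_k:=\Phi_{K_k}(x_k,\varphi(x_k))$. If $V_k=0$, {\bf stop}. Otherwise run Algorithm~\ref{alg:inner} with $K_k$ and $(x_k,\varphi(x_k))$, and call its output $S_k$ and $(y_k,t_k)$. Evaluate $\varphi(y_k)$ and $g(y_k)$.
\item[Step 2] (Serious step) If $\varphi(y_k)\le t_k$, set $x_{k+1}=y_k$, $K_{k+1}=K_k$, $P_{k+1}=P_k$ and go to Step 4.
\item[Step 3] (Null step) Let $L_k(w):=\varphi(y_k)+\ip{g(y_k)}{w-y_k}$. Choose $(w_k,v_k,a_k,\tau_k)\in S_k$ with
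\begin{equation}\label{eq:choice}
L_k(w_k)>\tau_k-\ip{v_k+a_k}{w_k}.
\end{equation}
Obtain $q_k\in T(w_k)$ and the LO answer $z_k$ for $a_k$, and define
\begin{equation}\label{eq:cut}
\Lambda_k(w,v,a):=L_k(w)+\ip{v}{w_k}+\ip{q_k}{w-w_k}+\ip{a}{z_k}+\ip{a_k}{w-z_k}.
\end{equation}
Set $x_{k+1}=x_k$, $K_{k+1}=K_k\cap\{\tau\ge\Lambda_k(w,v,a)\}$ and $P_{k+1}=\conv(P_k\cup\{z_k\})$.
\item[Step 4] Set $k\gets k+1$ and go to Step 1.
\end{description}
\end{algorithm}

Each $K_k$ is a localizer with hull $P_k$, and $P_k$ is a convex hull of LO answers. As in \eqref{eq:SFS}, the part $f+F$ is used at points $w_k\in X$ that may be infeasible. No step enforces the feasibility of $y_k$ explicitly. It will follow from the fact that $\Phi_{K_k}$ acts as a barrier for $P_k$.

\subsection{Convergence analysis}

We begin with this barrier property.

\begin{lemma}\label{le:barrier}
Let $K$ be a localizer with hull $P$ and let $\xi=(y,t)$.
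\begin{itemize}
\item[(a)] If $y\in\inte P$, the sets $\{p\in K:\Delta_{\xi'}(p)\ge0\}$ lie in one compact set for all $\xi'$ near $\xi$.
\item[(b)] If $0<\Phi_K(\xi)<+\infty$, then $y\in\inte P$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $(w,v)$ is bounded on $K$, there is $c$ such that $\tau\ge\sigma_P(a)-c$ on $K$. In case (a), there is $\rho>0$ with $B_\rho[y']\subset P$ for all $\xi'=(y',t')$ near $\xi$. If $p\in K$ and $\Delta_{\xi'}(p)\ge0$, then
\[
\ip{a}{y'}+\rho\|a\|-c\le\tau\le t'+\ip{v+a}{y'} .
\]
This bounds first $a$ and then $\tau$.

For (b), suppose that $y\notin\inte P$, and take $\bar a\ne0$ with $\ip{\bar a}{y}\ge\sigma_P(\bar a)$. The vector $d:=(0,0,\bar a,\sigma_P(\bar a))$ is a recession direction of $K$ along which $\Delta_\xi$ does not decrease. If $\Phi_K(\xi)>0$, then $\beta_\xi$ exceeds a positive constant on a bounded subset of $K$ of positive measure. The same is true on infinitely many disjoint translates of this subset along $d$. Hence $\Phi_K(\xi)=+\infty$.
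\end{proof}

The next proposition is the central step. It produces a feasible trial point that is a convex combination of the current point and of targets of points lying deep in the localizer.

\begin{proposition}\label{pr:trial}
Algorithm~\ref{alg:inner} is well defined and stops after finitely many steps. If $P$ is the hull of $K$, the output satisfies $S\subset K$ and the following properties.
\begin{itemize}
\item[(a)] $\xi^+\in\conv(\{\xi_0\}\cup R(S))$ and $\xi^+\in\inte P\times\R$.
\item[(b)] If a closed halfspace $H\subset\R^{3n+1}$ meets $S$, then $\int_{K\cap H}\beta_{\xi_0}^2\ge\frac1{81}\Phi_K(\xi_0)$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $\Phi=\Phi_K$ and $\alpha=\beta_{\xi_0}$, and let $\|\cdot\|_K$ be the norm of $L^2(K)$. Define
\[
U:=\big\{\xi:\ \|\beta_\xi-\alpha\|_K\le\tfrac19\|\alpha\|_K\big\}.
\]
On $U$ we have $0<\Phi<+\infty$, so $U\subset\inte P\times\R$ by Lemma~\ref{le:barrier}(b). By Fatou's lemma, $U$ is closed. It is also bounded. Indeed, if $(y_i,t_i)\in U$ and $t_i\to+\infty$ or $t_i\to-\infty$, then $\beta_{(y_i,t_i)}$ tends pointwise to $+\infty$ or to $0$, respectively. In both cases Fatou's lemma contradicts the definition of $U$. Thus $U$ is compact.

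By Lemma~\ref{le:barrier}(a), the barycenter $p(\xi)$ of $K$ with density $\beta_\xi$ is defined and continuous on $U$, and it belongs to $K$. Likewise, $I(\xi,\eta):=\int_K\beta_\xi\Delta_\eta$ is continuous on $U\times\R^{n+1}$. Since $\Delta_\eta$ is an affine function of $p$, \eqref{eq:target} gives
\begin{equation}\label{eq:zero}
I\big(\xi,R(p(\xi))\big)=0,\qquad\forall\,\xi\in U .
\end{equation}

Clearly $\xi_0\in U$. Let $j\ge1$, and suppose that $\xi_j$ has been computed and does not pass the stopping test. It exists by lower semicontinuity, and
\[
\tfrac{80}{81}\Phi(\xi_0)<\Phi(\xi_j)\le\Phi(\xi_0).
\]
By Lemma~\ref{le:barrier}, $\Phi$ is finite near $\xi_j$ and may be differentiated under the integral sign. Since $\Delta_\xi$ is also affine in $\xi$, the derivative at $\xi_j$ in the direction $\eta-\xi_j$ equals $2(I(\xi_j,\eta)-\Phi(\xi_j))$. The optimality of $\xi_j$ therefore gives
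\begin{equation}\label{eq:opt}
I(\xi_j,\eta)\ge\Phi(\xi_j),\qquad\forall\,\eta\in\{\xi_0,R(p_0),\dots,R(p_{j-1})\}.
\end{equation}
Put $\beta=\beta_{\xi_j}$. Taking $\eta=\xi_0$ and using $\Delta_{\xi_0}\le\alpha$, we obtain $\int_K\alpha\beta\ge\|\beta\|_K^2$. Hence
\[
\|\beta-\alpha\|_K^2\le\|\alpha\|_K^2-\|\beta\|_K^2<\tfrac1{81}\|\alpha\|_K^2 ,
\]
so $\xi_j\in U$. Thus Step 1 is executed only at points of $U$, and it is well defined.

Suppose that the procedure never stops. A subsequence of $(\xi_j)$ converges to some $\xi\in U$. By \eqref{eq:opt}, $I(\xi_j,R(p(\xi_i)))>\frac{80}{81}\Phi(\xi_0)$ whenever $i<j$. Letting $i$ and $j$ tend to infinity along the subsequence contradicts \eqref{eq:zero}.

A lower semicontinuous convex function is continuous on every segment on which it is finite. Hence $\xi^+$ exists, and (a) follows from its construction and Lemma~\ref{le:barrier}(b).

Finally, let $H$ contain $p_j$, and put $\beta=\beta_{\xi_j}$. Lemma~\ref{le:gru}, applied to the convex body $\{p\in K:\Delta_{\xi_j}(p)\ge0\}$, gives $\|\beta\mathbf 1_H\|_K\ge\frac14\|\beta\|_K$. Since $\xi_j\in U$,
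\[
\|\alpha\mathbf 1_H\|_K\ge\tfrac14\|\beta\|_K-\|\beta-\alpha\|_K\ge\big(\tfrac14\cdot\tfrac89-\tfrac19\big)\|\alpha\|_K=\tfrac19\|\alpha\|_K ,
\]
which is (b).
\end{proof}

It follows that every answer of the oracle at $y_k$ leads to the same progress.

\begin{proposition}\label{pr:decrease}
Algorithm~\ref{alg:main} is well defined. In every iteration in which it does not stop, $x_k,y_k\in P_k$ and $V_{k+1}\le\frac{80}{81}V_k$.
\end{proposition}
\begin{proof}
We have $x_0\in\inte P_0$, so $V_0<+\infty$ by Lemma~\ref{le:barrier}(a). Assume that $x_k\in P_k$ and $0<V_k<+\infty$. Proposition~\ref{pr:trial}(a) gives $y_k\in P_k\subset C$, so the evaluation in Step 1 is allowed and $x_{k+1}\in P_{k+1}$.

The function $\Phi_{K_k}(y,t)$ is nondecreasing in $t$. In a serious step we therefore have $V_{k+1}\le\Phi_{K_k}(y_k,t_k)=\frac{80}{81}V_k$.

In a null step, consider the affine function $(y,t)\mapsto L_k(y)-t$. It is positive at $(y_k,t_k)$, and by {\bf (A2)} it is nonpositive at $(x_k,\varphi(x_k))$. By Proposition~\ref{pr:trial}(a), it is positive at some point of $R(S_k)$. Thus \eqref{eq:choice} can be met. Since $S_k\subset K_k$, we have $w_k\in X$, so $T$ can be evaluated at $w_k$. From \eqref{eq:cut} and \eqref{eq:choice},
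\[
\Lambda_k(w_k,v_k,a_k)=L_k(w_k)+\ip{v_k+a_k}{w_k}>\tau_k .
\]
Hence the halfspace $H=\{\tau\le\Lambda_k(w,v,a)\}$ meets $S_k$. Up to a null set, $K_{k+1}=K_k\setminus H$, and Proposition~\ref{pr:trial}(b) gives $V_{k+1}\le\frac{80}{81}V_k$.
\end{proof}

We now state and prove the main theorem.

\begin{theorem}\label{th:main}
Assume {\bf (A0)}, {\bf (A1)} and {\bf (A2)}. Algorithm~\ref{alg:main} is a deterministic feasible scheme. It computes $x_k$ with at most $2n+k$ LO calls, $k$ evaluations of $f+F$ in $X$, and $k+1$ evaluations of $(\varphi,g)$ in $C$. Every iterate satisfies
\begin{equation}\label{eq:rate}
G(x_k)\le32\,n^{2/3}MD\exp\Big(-\frac{k}{243(n+1)}\Big),
\end{equation}
and $G(x_k)=0$ if the algorithm stops at $x_k$. In particular, for $\varepsilon\in(0,1/2)$ it finds $x\in C$ with $G(x)\le\varepsilon MD$ after $O(n\ln(n/\varepsilon))$ oracle calls in total.
\end{theorem}
\begin{proof}
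Feasibility and the counts follow from Lemma~\ref{le:init} and Proposition~\ref{pr:decrease}. We use the normalization \eqref{eq:norm}. Put $A:=\conv\{\pm e_1,\dots,\pm e_n\}$. Since $0\in C\subset Q_0$, we have $|\ip{a}{x}|\le1$ for all $a\in A$ and $x\in C$. Define
\[
W:=C\times B_1[0]\times A\times[4,5].
\]

We first identify points that are never cut off. Let $w\in C$, and let $j$ be the index of a null step. By {\bf (A2)} and the definition of $z_j$,
\[
L_j(w)\le\varphi(w),\qquad\ip{a}{z_j}\le\sigma_C(a),\qquad\ip{a_j}{w-z_j}\le0 .
\]
By monotonicity, $\ip{q_j}{w-w_j}\le\ip{q}{w-w_j}$ for every $q\in T(w)$. Consequently,
\begin{equation}\label{eq:valid}
\Lambda_j(w,v,a)\le\varphi(w)+\ip{v}{w_j}+\ip{q}{w-w_j}+\sigma_C(a),\qquad\forall\,q\in T(w).
\end{equation}
On $W$, each of the four terms on the right is at most $1$. Since also $W\subset K_0$, we conclude that $W\subset K_k$ for all $k$. Next, for $w\in C$ and $v\in T(w)$, consider
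\[
\hat p:=\big(w,\ v,\ 0,\ \varphi(w)+\ip{v}{w}\big).
\]
Its last coordinate is at least $-2$, so $\hat p\in K_0$. Taking $q=v$ and $a=0$ in \eqref{eq:valid} shows that $\hat p\in K_k$ for all $k$.

We now bound $V_k$ from below. Write $\Delta=\Delta_{(x_k,\varphi(x_k))}$, and suppose that
\[
\gamma:=\Delta(\hat p)=\varphi(x_k)-\varphi(w)+\ip{v}{x_k-w}>0 .
\]
Then $\gamma\le2$. On $W$ we have $\Delta\ge-1-1-1-5=-8$. With $\lambda:=\gamma/20$, the set $(1-\lambda)\hat p+\lambda W$ is contained in $K_k$, and on it
\[
\Delta\ge\gamma-\lambda(\gamma+8)\ge\gamma/2=10\lambda .
\]
Therefore
\begin{equation}\label{eq:low}
V_k\ge100\,\lambda^{3n+3}|W| .
\end{equation}
In particular, $V_k=0$ implies $G(x_k)=0$.

It remains to bound $V_0$ from above. Let $\delta:=|\det(d_1,\dots,d_n)|$. The matrix $(\ip{e_i}{d_j})$ is triangular with unit diagonal, so $|\det(e_1,\dots,e_n)|=1/\delta$. Hence $|Q|\le|Q_0|=\delta$ and $|A|=2^n/(n!\,\delta)$. Since $x_0=0$,
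\[
P_0\supset\frac1n\sum_{i=1}^n[z_i^-,z_i^+]=\frac1{2n}\sum_{i=1}^n[-d_i,d_i].
\]
This inclusion gives $|C|\ge\delta/n^n\ge|Q|/n^n$. It also gives $\sigma_{P_0}(a)\ge\frac1{2n}\sum_i|\ip{a}{d_i}|$, so that $|\{a:\sigma_{P_0}(a)\le2\}|\le(4n)^n|A|$. The integrand defining $V_0$ equals $\tau^2$ where $\sigma_{P_0}(a)-2\le\tau\le0$, and it vanishes elsewhere on $K_0$. Thus
\begin{equation}\label{eq:up}
V_0\le\tfrac83\,|Q|\,|B_1[0]|\,(4n)^n|A|\le\tfrac83\,(2n)^{2n}|W| .
\end{equation}

Combining \eqref{eq:low}, \eqref{eq:up} and Proposition~\ref{pr:decrease}, we obtain $\lambda^{3n+3}\le(2n)^{2n}e^{-k/81}$. Hence
\[
\gamma\le20\,(2n)^{2/3}\exp\Big(-\frac{k}{243(n+1)}\Big).
\]
Taking the supremum over $w$ and $v$, and using $20\cdot2^{2/3}<32$, we obtain \eqref{eq:rate}.
\end{proof}

\begin{remark}
The total count is optimal for $\varepsilon\le1/(8n)$. On $[-1,1]^n$, minimizing convex functions that are $1$-Lipschitz for $\|\cdot\|_\infty$ to accuracy $\eta$ requires $\Omega(n\ln(1/\eta))$ first-order evaluations \cite{NY}, also for randomized methods \cite{BGP}. This is the case $T\equiv\{0\}$, $M=1$, $D=2\sqrt n$ and $\eta=2\sqrt n\,\varepsilon$. In the stated range, $\ln(n/\varepsilon)\le4\ln(1/\eta)$.
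\end{remark}

\begin{remark}
Suppose that $x_*$ solves \eqref{eq:VI} and that $f+g+F$ is strongly monotone on $C$ with modulus $\mu$. Testing $G(x_k)$ at $w=(x_k+x_*)/2$ gives $\|x_k-x_*\|^2\le4G(x_k)/\mu$. The iterates then converge globally and R-linearly, with a ratio per oracle call that depends only on $n$.
\end{remark}

\begin{remark}
The setting of \cite{AN2}, with a functional constraint $\psi(x)\le0$, is covered as well. Let $T\equiv\{0\}$, let $\psi$ satisfy {\bf (A2)}, and suppose that the constraint holds somewhere in $C$. Apply Theorem~\ref{th:main} to $\varphi+(2/\varepsilon)\max\{\psi,0\}$ with absolute accuracy $\varepsilon MD$. Since $\varphi$ varies by at most $MD$ on $C$, both the objective error and the violation are at most $\varepsilon MD$. The number of calls is still $O(n\ln(n/\varepsilon))$, and all evaluations lie in $C$.
\end{remark}

\subsection{The constrained generalized equation}

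A solution of \eqref{eq:VI} need not solve \eqref{eq:GE}, even when the latter is solvable. For example, take $f(x_1,x_2)=(-x_2,x_1)$, $g=0$, $F\equiv\{0\}$ and $C=[-1,1]\times\{0\}$. Every point of $C$ solves \eqref{eq:VI}, but only the origin solves \eqref{eq:GE}. For Lipschitz data, two runs of Algorithm~\ref{alg:main} overcome this difficulty. The next theorem also allows unbounded mappings $F$, such as normal cones.

\begin{theorem}\label{th:GE}
Assume {\bf (A0)}. Let $f:\R^n\to\R^n$ be monotone, and let $g=\nabla\varphi$ with $\varphi:\R^n\to\R$ convex. Suppose that $f$ and $g$ are Lipschitz on $\R^n$ with constant $M/D$ and have norm at most $M$ on $C$. Let $F$ be maximal monotone, with resolvent $J:=(I+\frac DMF)^{-1}$, and suppose that \eqref{eq:GE} has a solution $x_*$. For every $\varepsilon\in(0,1/2)$, a feasible scheme finds $x\in C$ with
\[
\big\|x-J\big(x-\tfrac DM(f(x)+g(x))\big)\big\|\le\varepsilon D
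\]
using $O(n\ln(n/\varepsilon))$ LO calls and evaluations of $f$, $J$ and $(\varphi,g)$.
\end{theorem}
\begin{proof}
Rescale so that $M=D=1$. We first treat $F\equiv\{0\}$, where the goal is $\|f(x)+g(x)\|\le\varepsilon$. Put $\rho:=\varepsilon/12$, $\eta:=\rho^2$ and
\[
\omega(x):=\varphi(x)-\varphi(x_*)-\ip{g(x_*)}{x-x_*}.
\]
A convex function with $1$-Lipschitz gradient satisfies $\|g(x)-g(x_*)\|^2\le2\omega(x)$; see \cite[Theorem~2.1.5]{Nes}. Use Theorem~\ref{th:main} to find $\bar x$ with $G(\bar x)\le\eta^2/2$, and set $b:=g(\bar x)$. Since $f(x_*)=-g(x_*)$, testing the gap at $x_*$ gives $\omega(\bar x)\le\eta^2/2$. Hence $\|b-g(x_*)\|\le\eta$.

Now apply Theorem~\ref{th:main} to the set $C\times B_\rho[0]\subset X\times B_\rho[0]$, with the monotone operator and the convex potential
\[
(x,h)\mapsto\big(f(x+h),f(x+h)\big),\qquad(x,h)\mapsto\varphi(x)+\ip{b}{h}.
\]
The assumptions hold with both constants equal to $2$. Each call for this problem costs one call for the original one, and $\varphi$ is evaluated only at convex combinations of LO answers for $C$. Let $(x,h)$ have gap at most $\eta^2$.

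Put $x':=x+h$, and take a unit vector $e$ with $\ip{f(x')+b}{e}=\|f(x')+b\|$. The vector $d:=x'-x_*+\rho e$ has norm at most $2$. Test the gap at $(1-\eta)(x,h)+\eta(x_*,-\rho e)$, use the convexity of the potential, and divide by $\eta$. This gives
\[
\ip{f(x'-\eta d)}{d}+\varphi(x)-\varphi(x_*)+\ip{b}{h+\rho e}\le\eta .
\]
Replacing $f(x'-\eta d)$ by $f(x')$ changes the left side by at most $4\eta$. By monotonicity, $\ip{f(x')}{x'-x_*}\ge-\ip{g(x_*)}{x+h-x_*}$. Therefore
\[
\rho\|f(x')+b\|+\omega(x)\le5\eta+\ip{g(x_*)-b}{h}\le6\rho^2 .
\]
It follows that $\|f(x')+b\|\le6\rho$ and $\|g(x)-g(x_*)\|\le4\rho$. Consequently,
\[
\|f(x)+g(x)\|\le\|f(x)-f(x')\|+\|f(x')+b\|+\|g(x_*)-b\|+\|g(x)-g(x_*)\|\le12\rho=\varepsilon .
\]

For general $F$ we use the augmented Lagrangian reformulation; compare \cite{Roc}. Given $(x,u)\in\R^{2n}$, write $\tilde x:=J(x+u)$ and $\tilde u:=x+u-\tilde x\in F(\tilde x)$, and define
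\[
\hat f(x,u):=\big(f(x)+\tilde u,\ \tilde x-x\big),\qquad\hat\varphi(x,u):=\varphi(x).
\]
Let $\delta$ denote the difference of a quantity between two points. Since $\delta x-\delta\tilde x=\delta\tilde u-\delta u$,
\[
\ip{\delta\hat f}{(\delta x,\delta u)}=\ip{\delta f}{\delta x}+\ip{\delta\tilde u}{\delta\tilde x}+\|\delta x-\delta\tilde x\|^2\ge0 ,
\]
so $\hat f$ is monotone. It is $3$-Lipschitz, because $\|(\delta\tilde u,\delta\tilde x)\|\le\|\delta x+\delta u\|$. The point $(x_*,-f(x_*)-g(x_*))$ lies in $C\times B_2[0]$ and is a zero of $\hat f+\nabla\hat\varphi$. Hence the first case applies on $C\times B_2[0]\subset X\times B_2[0]$, with $D=5$ and $M=16$. It yields $(x,u)$ such that $\|\tilde x-x\|\le\varepsilon/3$ and $\|f(x)+g(x)+\tilde u\|\le\varepsilon/3$. Since $\tilde x=J(\tilde x+\tilde u)$ and $J$ is nonexpansive,
\[
\|x-J(x-f(x)-g(x))\|\le2\|x-\tilde x\|+\|f(x)+g(x)+\tilde u\|\le\varepsilon. \qedhere
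\]
\end{proof}

\section{A Quadratic Lower Bound}\label{sec:lower}

Classical cutting-plane methods, like the projection method of \cite{SS}, use $g(x)$ only as the normal of a halfspace that contains the solutions. They work equally well for convex and for quasiconvex functions. Proposition~\ref{pr:decrease} uses more, since it extrapolates from $y_k$ to the distant point $w_k$. We now show that halfspace information alone is not enough for a feasible scheme, even at a perfectly conditioned solution.

Let $n=2m$, let $\Sigma:=\{x\in\R^m_+:\sum_ix_i=1\}$, and put $C:=\Sigma\times[-1,1]^m$. Fix an LO oracle for $C$ that always returns a vertex. For $s\in\{-1,1\}^m$, define $x^s:=(\frac1m,\dots,\frac1m,s)\in C$.

\begin{theorem}\label{th:lower}
There are $C^\infty$ mappings $g^s:\R^n\to\R^n$, $s\in\{-1,1\}^m$, such that $g^s(x)=x-x^s$ for $\|x-x^s\|_\infty\le1/n$ and
\begin{equation}\label{eq:star}
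\ip{g^s(x)}{x-x^s}\ge\|g^s(x)\|^2\ge\min\{\|x-x^s\|^2,n^{-2}\},\qquad\forall\,x\in\R^n,
\end{equation}
with the following property. For every feasible scheme making at most $n^2/128$ LO calls, there is $s$ for which it returns a point with $\|g^s(x)\|<1/n$ with probability at most $e^{-n/16}$. This holds however many evaluations it makes, and even if they include derivatives of all orders.

The same conclusion holds for finding $x$ with $\varphi^s(x)<1/n$ by local evaluations, for a family of quasiconvex, $n^2$-Lipschitz functions $\varphi^s$ with $\min_C\varphi^s=0$.
\end{theorem}
\begin{proof}
Let $\chi:\R\to[0,1]$ be $C^\infty$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. With $r_i:=x_i-x_i^s$, define
\[
g^s_i(x):=r_i\prod_{l<i}\chi(mr_l),\qquad
\varphi^s(x):=\max_{1\le i\le n}\big\{2(n-i)\min\{m|r_i|,1\}+|r_i|\big\}.
\]
The products lie in $[0,1]$, which gives the first inequality in \eqref{eq:star}. If all $|r_i|\le1/n$, then $g^s(x)=x-x^s$. Otherwise $g_i^s(x)=r_i$ for the first $i$ with $|r_i|>1/n$. This gives the second inequality. The function $\varphi^s$ is a maximum of quasiconvex $n^2$-Lipschitz functions. It vanishes at $x^s$, and $\varphi^s(x)\ge\|x-x^s\|_\infty$. In both problems, therefore, a successful output satisfies $\|x-x^s\|_\infty<1/m$.

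Both families hide the later coordinates of $x^s$. Suppose that $x\in C$ and $|r_i|\ge1/m$. Then the components $g_l^s$ with $l>i$ vanish at $x$ together with all their derivatives. Also, the terms of $\varphi^s$ with index $l>i$ are at most $2(n-i)$ at $x$, so they are strictly smaller than the $i$th term near $x$. Hence an evaluation at $x$ depends only on $x^s_1,\dots,x^s_i$.

For $0\le j\le m$, let $N_j$ count the LO answers received so far whose cube component begins with $(s_1,\dots,s_j)$. Put $h:=\lceil m/4\rceil$. We claim that, for $x$ in the convex hull of the answers,
\begin{equation}\label{eq:gate}
|r_i|<1/m\quad\mbox{for all } i\le m+j\qquad\Longrightarrow\qquad N_j\ge h .
\end{equation}
To see this, write $x$ as a convex combination of the answers. The weight of each answer is at most one of the first $m$ coordinates of $x$, so it is less than $2/m$. For each $l\le j$, the answers with the wrong sign in position $l$ have total weight less than $1/(2m)$. The answers counted by $N_j$ thus have total weight at least $1/2$, and \eqref{eq:gate} follows.

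Now fix the random choices of the scheme and draw $s$ uniformly. We disclose $s_{j+1}$ to the scheme as soon as $N_j$ reaches $h$. Since $N_0\ge N_1\ge\dots\ge N_m$, the signs are disclosed in order. While exactly $j<m$ signs are disclosed, we have $N_j<h$. By \eqref{eq:gate} and the hiding property, every permitted evaluation is then determined by $s_1,\dots,s_j$. Consequently, the run up to the moment at which $N_j$ reaches $h$ depends only on $s_1,\dots,s_j$.

At that moment $N_j$ counts exactly $h$ answers. Let $\pi_{j+1}$ be their majority sign in position $j+1$. In case of a tie, or if $N_j$ never reaches $h$, put $\pi_{j+1}=1$. Then $\pi_{j+1}$ is a function of $s_1,\dots,s_j$. Hence the number $Y$ of indices with $s_j\ne\pi_j$ is binomial with parameters $m$ and $1/2$.

If $s_{j+1}\ne\pi_{j+1}$, then $N_{j+1}\le h/2$ when $N_j$ reaches $h$. At least $h/2$ further LO calls are then made before $N_{j+1}$ reaches $h$. By \eqref{eq:gate}, success requires $N_m\ge h$, and so it requires at least $hY/2\ge mY/8$ calls. With at most $n^2/128=m^2/32$ calls, success forces $Y\le m/4$. By Hoeffding's inequality, this has probability at most $e^{-m/8}=e^{-n/16}$. Averaging over the random choices of the scheme gives the required $s$.
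\end{proof}

\begin{remark}
The quadratic cost is caused by the feasibility of the evaluations. Suppose that $g$ satisfies \eqref{eq:star} with a zero $x_*\in C$ and may be evaluated on all of $[-1,1]^n$. Put $r=1/(3n)$. As long as $\|g(x)\|\ge r$, the halfspace $\{w:\ip{g(x)}{x-w}\ge0\}$ contains $B_r[x_*]$. The classical center of gravity method therefore finds, with $O(n\ln n)$ evaluations, a point $\tilde x$ with $\|g(\tilde x)\|<r$, and then $\|\tilde x-x_*\|<r$. Theorem~\ref{th:main}, applied to $\|\cdot-\tilde x\|$, gives a convex combination $x$ of $O(n\ln n)$ LO answers with $\|x-\tilde x\|<2r$. Thus $\|g(x)\|\le\|x-x_*\|<1/n$.
\end{remark}

\section{Conclusions}\label{sec:con}

For monotone mixed generalized equations in which the term confined to $C$ has a convex potential, feasibility does not have to be restored by an inner loop of LO calls. A constant number of oracle calls per iteration gives, up to constants, the best worst-case rate available when $C$ is known. For smooth equations that are only cocoercive with respect to their zero, and for quasiconvex functions, feasible schemes need quadratically many LO calls.

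Two questions are not settled here. The first is whether $O(n\ln(n/\varepsilon))$ calls in total suffice when $g$ is monotone but has no potential. The second is whether the integrals in Algorithm~\ref{alg:inner} can be replaced by approximations that keep the oracle bounds and run in polynomial time.

\end{document}
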